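# Partial least squares beyond Beer's law: band shapes and the survival of the net analyte signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Beer's law, noise-free partial least squares (PLS) computes the net analyte signal and predicts without error. We ask whether this remains true when the absorbance passes through an unknown analytic nonlinearity, the same at all wavelengths. The answer depends on the shape of the bands. For Gaussian bands satisfying a non-resonance condition, PLS with an infinite training set and suitably placed wavelengths has mean squared error $O(\sigma^{2-\delta})$ at noise level $\sigma$, for every nonlinearity and every $\delta>0$. For Lorentzian spectra with no common complex zero, two interferents with different wing centers force a polynomial identity that masks the analyte. Suppose that the concentrations fill a cube containing the blank and that finitely many specified Taylor coefficients of the nonlinearity are non-zero. Then no linear calibration on $p$ wavelengths has error below a negative power of $\log(2+p/\sigma^2)$. For polynomial responses and for transmittance data the error has a positive floor, even without noise. For stray light, linearly independent Lorentzian spectra and a small enough concentration range, the logarithmic behavior is the true one: the error tends to zero, and is also bounded above by a negative power of $\log(1/\sigma)$.

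## 1. INTRODUCTION

Nadler and Coifman [1] studied PLS on a mixture model derived from Beer's law. They proved that without noise the final regression vector is a multiple of the net analyte signal (NAS) of Lorber [2], and that with noise and an infinite training set it minimizes the mean squared error of prediction. In this theory the shape of the bands plays no role in whether calibration succeeds. It is enough that the analyte spectrum lie outside the span of the other spectra. Later theory has largely concerned finite training sets and many predictors [3,4].

Real instruments depart from Beer's law, for example through stray light or detector saturation. The usual remedy is to add latent variables. The ability of linear calibration to compensate for nonlinear effects is discussed by Martens and Næs [5] and DiFoggio [6], and linear and nonlinear calibrations are compared in References [7,8]. The mechanism is familiar from hyperspectral unmixing [9,10]: a Taylor expansion turns the nonlinearity into additional components, whose spectra are products of the pure spectra. It is then natural to expect that enough wavelengths and latent variables will remove these components too.

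In this paper we ask for which pure spectra that expectation is correct. We know of no earlier answer in terms of band shapes, nor of rates in the noise level for this problem. Identifiability results for nonlinear mixtures, such as those of Yang *et al.* [11], allow the nonlinearity to be learned and inverted, and so do not address linear calibration. The closest mathematical result is the theorem of Vostrecov and Kreines (see Lin and Pinkus [12]). It says that ridge functions with arbitrary profiles and prescribed directions span a dense set if and only if no non-zero homogeneous polynomial vanishes on those directions. Here the profile is fixed, only one linear function must be approximated, and noise penalizes large coefficients. The relevant polynomials turn out to be inhomogeneous.

Our main results are as follows. We call the analyte *masked* if its spectrum is a linear combination of the interfering spectra and of products of pure spectra. We assume that the concentrations fill a cube containing the blank, and that the Taylor coefficients of the response are non-zero up to the degree of this identity. Masking then limits every linear calibration to a logarithmic rate, and causes an error floor for polynomial responses and transmittance data (Theorem 1). Lorentzian spectra with no common complex zero are masked as soon as two interferents have different wing centers, however far these lie from the analyte (Theorem 2). Non-resonant Gaussian spectra are never masked, and with freely placed wavelengths they allow almost the rate of Beer's law for every response (Theorem 3). Finally, for independent Lorentzian spectra with stray light and a small concentration range there is no floor, and we prove a logarithmic upper bound (Theorem 4).

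Sections 2 and 3 describe the algorithm and the model. Section 4 treats masking, and Section 5 gives the upper bounds for small noise. Examples follow in Section 6 and a summary in Section 7.

## 2. THE PLS ALGORITHM

### 2.1. Notation

Vectors are written in boldface. For a multi-index $\alpha$ we write $\mathbf v^\alpha=\prod_j v_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. The noise level is $\sigma$, and $L=\log(1/\sigma)$. The letters $C,\theta,\kappa,\beta$ denote positive constants, which may change from line to line and never depend on $\sigma$. Upper bounds are asserted for all sufficiently small $\sigma$.

### 2.2. The population version of PLS

Let $\tilde{\mathbf x}=\mathbf x+\sigma\boldsymbol\xi\in\mathbb R^p$, where $\boldsymbol\xi$ is independent of $(\mathbf x,y)$ and has zero mean and identity covariance. The predictor $r_0+\mathbf r\cdot\tilde{\mathbf x}$ has mean squared error

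$$\mathcal E(r_0,\mathbf r)=\mathbb E\{(y-r_0-\mathbf r\cdot\mathbf x)^2\}+\sigma^2\|\mathbf r\|^2. \tag{1}$$

Put $\Sigma=\mathrm{Cov}(\tilde{\mathbf x})$ and $\mathbf s=\mathrm{Cov}(\mathbf x,y)$. Population PLS with $a$ latent variables minimizes (1) over $\mathbf r\in\mathrm{Span}\{\mathbf s,\Sigma\mathbf s,\dots,\Sigma^{a-1}\mathbf s\}$ [13]. After at most $\operatorname{rank}\mathrm{Cov}(\mathbf x)$ steps it therefore reaches the minimizer of (1) with the smallest $\|\mathbf r\|$. We write MSEP for the minimum value.

A lower bound on MSEP applies to every linear predictor. It thus covers PLS with any training set and any number of latent variables, as well as principal component and ridge regression. For upper bounds we use the following form of the normal equations.

**Lemma 1**

If $\sigma>0$ and $\mathrm{Var}(y)>0$, there is a random variable $g$, a function of $(\mathbf x,y)$, with

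$$\mathbb E\{g^2\}\le1,\qquad \|\mathbb E\{g\mathbf x\}\|\le\sigma,\qquad \mathbb E\{gy\}=\sqrt{\mathrm{MSEP}}.$$

*Proof*

Let $e=y-r_0-\mathbf r\cdot\mathbf x$ at the minimum. The normal equations are $\mathbb E\{e\}=0$ and $\mathbb E\{e\mathbf x\}=\sigma^2\mathbf r$. Hence $\mathbb E\{ey\}=\mathbb E\{e^2\}+\sigma^2\|\mathbf r\|^2=\mathrm{MSEP}$. Take $g=e/\sqrt{\mathrm{MSEP}}$. □

## 3. A PROBABILISTIC MODEL WITH A NONLINEAR RESPONSE

There are $K=k+1$ components, with concentrations $\mathbf c=(c_0,\dots,c_k)$. The analyte is $y=c_0$, and the others are interferents. We assume that $\mathbf c$ takes values in the cube $\Omega=[0,c_*]^K$ and has a density bounded below there by a positive constant. Our upper bounds use only that $\mathbf c\in\Omega$.

The pure spectra $\mathbf v(t)=(v_0(t),\dots,v_k(t))$ are bounded non-negative functions of the wavelength $t\in\mathbb R$. At wavelengths $t_1,\dots,t_p$ the noise-free data are

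$$x_i=f(\mathbf c\cdot\mathbf v(t_i)). \tag{2}$$

The *response* $f$ is real analytic on $[0,\infty)$, with expansion $f(A)=A+f_2A^2+f_3A^3+\cdots$ at zero. We put $f_1=1$. The model of Reference [1] is $f(A)=A$.

Besides polynomials, two responses are of particular interest. The first is $f(A)=1-e^{-A}$, which amounts to regressing on the *transmittance* without taking logarithms. The second describes *stray light* at level $0<s<1$:

$$f(A)=-(1+s)\log\frac{e^{-A}+s}{1+s}. \tag{3}$$

For transmittance all $f_n$ are non-zero. For (3) we have $f'=(1+s)\varphi$, where $\varphi=1/(1+se^A)$ satisfies $\varphi'=\varphi^2-\varphi$. Hence $f_2\neq0$, and each $f_n$ vanishes for at most finitely many $s$.

### 3.1. The net analyte signal and masking

Let $W$ be the set of available wavelengths. We say that $y$ is *masked at degree $D$ on $W$* if there is a real polynomial $P$ of degree at most $D$ such that

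$$P(\mathbf 0)=0,\qquad \partial_0P(\mathbf 0)=1,\qquad P(\mathbf v(t))=0\quad(t\in W). \tag{4}$$

Equivalently, $v_0$ lies in the span on $W$ of the other monomials $\mathbf v^\alpha$ with $1\le|\alpha|\le D$. For $D=1$ this says that the ordinary NAS vanishes. Adding components to a mixture never removes masking.

Suppose that $f$ is a polynomial of degree $d$ with $f_1,\dots,f_d\neq0$. Then

$$f(\mathbf c\cdot\mathbf v)=\sum_{1\le|\alpha|\le d}f_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\mathbf c^\alpha\,\mathbf v^\alpha$$

is a linear mixture model with components $\mathbf c^\alpha$. If $y$ is not masked at degree $d$, choose at most $\binom{K+d}{d}-1$ wavelengths on which evaluation is injective on the span of these monomials. Let $\mathbf n\ne\mathbf0$ be the part of the sampled $v_0$ orthogonal to all the other sampled monomials. The vector $\mathbf n/\|\mathbf n\|^2$ is the shortest one with zero noise-free error, so noise-free PLS computes it. With noise, $\mathrm{MSEP}\le\sigma^2/\|\mathbf n\|^2$.

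This is the usual argument for extra latent variables. It does not say which spectra are masked, or what happens when the expansion of $f$ does not terminate.

## 4. ANALYSIS OF MASKING

### 4.1. PLS with three Lorentzian bands

Consider an analyte between two interferents:

$$v_0=\frac1{1+t^2},\qquad v_1=\frac1{1+(t-1)^2},\qquad v_2=\frac1{1+(t+1)^2}. \tag{5}$$

These spectra are linearly independent, so under Beer's law three latent variables give a perfect noise-free prediction. However,

$$v_1+v_2-2v_0=16\,v_1v_2-5\,v_0(v_1+v_2). \tag{6}$$

Indeed, both sides equal $(6t^2-4)v_0v_1v_2$. Thus $y$ is masked at degree two on the whole real line. A regression vector that ignores both interferents and all quadratic terms must ignore the analyte as well.

### 4.2. The error caused by masking

**Theorem 1**

Suppose that $y$ is masked at degree $D$ on $W$ and that $f_1,\dots,f_D\ne0$. There is a constant $C$, independent of the number and positions of the wavelengths in $W$, with the following properties.

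(a) If $f$ is a polynomial or $f(A)=1-e^{-A}$, then $\mathrm{MSEP}\ge1/C$ for all $\sigma\ge0$.

(b) For any such response $f$ and all $\sigma>0$,

$$\mathrm{MSEP}\ge\frac{1}{C\,[\log(2+p/\sigma^2)]^{2K+4D}}.$$

*Proof*

Split the polynomial in (4) into homogeneous parts, $P=P_1+\dots+P_D$. For smooth functions $h(\mathbf c)$ define

$$\Lambda h=\sum_{n=1}^D\frac{(P_n(\partial)h)(\mathbf 0)}{n!\,f_n}. \tag{7}$$

If $h(\mathbf c)=f(\mathbf c\cdot\mathbf v(t))$, then $(P_n(\partial)h)(\mathbf 0)=n!f_nP_n(\mathbf v(t))$, so $\Lambda h=0$ for $t\in W$. Also $\Lambda1=0$ and $\Lambda y=1$. The residual of any linear predictor,

$$H(\mathbf c)=y-r_0-\sum_ir_if(\mathbf c\cdot\mathbf v(t_i)),$$

therefore satisfies $\Lambda H=1$. By the assumption on the density, $\|H\|_{L^2(\Omega)}^2\le C\,\mathbb E\{H^2\}$.

(a) If $f$ is a polynomial, $H$ belongs to a fixed finite-dimensional space. On that space $\Lambda$ is bounded in the $L^2(\Omega)$ norm, which gives the claim.

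For transmittance, $P(-\partial)$ annihilates constants and every $e^{-\mathbf c\cdot\mathbf v(t)}$ with $t\in W$. Hence $P(-\partial)H=-1$ throughout $\Omega$. Fix a smooth $\psi$ with integral one, supported in the interior of $\Omega$. Integration by parts gives $\int H\,P(\partial)\psi=-1$, so $\|H\|_{L^2(\Omega)}\ge1/\|P(\partial)\psi\|_{L^2(\Omega)}$.

(b) Take the optimal predictor. We may assume $\mathrm{MSEP}\le1$. Then $\sum|r_i|\le\sqrt p/\sigma$, and $|r_0|\le CM$ with $M=2+\sqrt p/\sigma$. The functions $f(\mathbf c\cdot\mathbf v(t))$ are holomorphic and bounded, uniformly in $t$, on a fixed complex neighborhood of $\Omega$. Thus $|H|\le CM$ there.

Truncate the tensor Chebyshev series of $H$ at degree $n$ in each variable, and call the result $H_n$. The coefficients decay geometrically [14]. So there is a fixed $\rho>1$ such that $H-H_n$ and its derivatives up to order $D$ are at most $CM\rho^{-n}$ on $\Omega$.

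The $j$th derivative of the orthonormal Legendre polynomial of degree $m$ is $O((m+1)^{2j+1/2})$ at an endpoint. Expanding $H_n$ in products of these polynomials and applying the Cauchy–Schwarz inequality gives $|\Lambda H_n|\le Cn^{K+2D}\|H_n\|_{L^2(\Omega)}$. Consequently

$$1=\Lambda H\le Cn^{K+2D}\left(\sqrt{\mathrm{MSEP}}+M\rho^{-n}\right).$$

Choose $n$ to be a large enough constant multiple of $\log M$, rounded up. The second term then contributes at most $1/2$, and (b) follows. □

The obstacle is the linearity of the calibration. If the spectra are linearly independent and $f$ is known with $f'>0$, one can invert $f$ and apply the ordinary NAS, with error $O(\sigma^2)$.

### 4.3. Lorentzian spectra

A *Lorentzian spectrum* is a non-empty finite sum of bands

$$v_j(t)=\sum_l\frac{h_{jl}}{(t-\mu_{jl})^2+\gamma_{jl}^2},\qquad h_{jl},\gamma_{jl}>0.$$

Put $h_j=\sum_lh_{jl}$, and define the *wing center* $\bar\mu_j=\sum_lh_{jl}\mu_{jl}/h_j$. At infinity,

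$$v_j(t)=h_j\,(t^{-2}+2\bar\mu_jt^{-3})+O(t^{-4}). \tag{8}$$

It is tempting to calibrate in the far wings, where absorbances are small and Beer's law is nearly exact. But the nonlinearity enters at order $t^{-4}$, and the two earlier orders carry only two linear combinations of the concentrations. The next theorem shows that this difficulty is not confined to the wings.

**Theorem 2**

Let all the spectra be Lorentzian.

(a) Suppose that the spectra have no common zero in the finite complex plane and that two interferents have different wing centers. Then $y$ is masked on $\mathbb R$ at some finite degree.

(b) Suppose that all interferents have the same wing center, different from that of the analyte. Then for every response and every $\delta>0$, a fixed number of wavelengths, placed according to $\sigma$, gives $\mathrm{MSEP}\le C\sigma^{2-\delta}$.

The condition on zeros holds automatically if some component has a single band.

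*Proof*

(a) Let $Z$ be the set of poles of the spectra, $n=|Z|$ and $q(t)=\prod_{z\in Z}(t-z)$. Let $\mathcal B$ be the ring of complex rational functions that are finite at infinity and have poles only in $Z$. It is the union of the spaces $\mathcal B_j=\{h/q^j:\deg h\le nj\}$. Let $I_j\subset\mathcal B$ be the ideal of functions that are $O(t^{-j})$ at infinity. Finally, let $\mathcal A=\mathbb C[v_0,\dots,v_k]$, and let $\mathfrak m$ be the ideal of $\mathcal A$ generated by the spectra. Then $\mathfrak m^2$ is the span of the monomials of degree at least two.

We first show that $\mathcal B$ is a finitely generated $\mathcal A$-module. Write $\sum_jv_j=N/q$. The amplitudes are positive, so no pole cancels and $N$ is coprime to $q$. Also $\deg N\le n-2$. If $j\ge2$ and $\deg h\le nj$, we can write $h=Nh'+qh''$ with polynomials satisfying $\deg h'<n$ and $\deg h''\le n(j-1)$. Hence

$$\mathcal B_j\subset(N/q)\mathcal B_{j-1}+\mathcal B_{j-1},$$

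and $\mathcal B_1$ generates $\mathcal B$. Since $\mathcal A$ is Noetherian, $I_4$ is also finitely generated over $\mathcal A$.

The ring $\mathcal B$ is a localization of $\mathbb C[1/(t-z)]$ for any $z\in Z$. Its non-zero ideals are therefore determined by their common zeros outside $Z$, counted with multiplicity. The only common zero of the spectra is a double zero at infinity. Thus $\mathfrak m\mathcal B=I_2$ and $\mathfrak mI_4=I_6$.

Number the interferents so that $\bar\mu_1\neq\bar\mu_2$. By (8), there are linear combinations $w_2,w_3$ of $v_1,v_2$ that vanish at infinity to orders exactly two and three. The elements $w_2^2$ and $w_2w_3$ of $\mathfrak m^2\subset I_4$ have orders four and five. It follows that

$$I_4=\mathfrak m^2+I_6=\mathfrak m^2+\mathfrak mI_4 .$$

By Nakayama's lemma [15, Corollary 2.5], applied to $I_4/\mathfrak m^2$, there is $w\in\mathfrak m$ with $(1+w)I_4\subset\mathfrak m^2$.

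Again by (8), there are real $b_1,b_2$ such that $u=v_0-b_1v_1-b_2v_2\in I_4$. Since also $u\in\mathfrak m$, we get $u=(1+w)u-wu\in\mathfrak m^2$. Taking real parts of the coefficients gives (4).

(b) Expand $f(\mathbf c\cdot\mathbf v(t))=\sum_{n\ge2}X_n(\mathbf c)t^{-n}$ at infinity. By (8), if $\bar\mu$ is the common wing center of the interferents, then

$$X_3-2\bar\mu X_2=2h_0(\bar\mu_0-\bar\mu)\,y.$$

Fix $N\ge3$ and use the wavelengths $T,2T,\dots,(N-1)T$. Solving a Vandermonde system, as in Richardson extrapolation, gives a vector $\mathbf r$ of norm $O(T^3)$ that extracts $y$ and annihilates $t^{-4},\dots,t^{-N}$. Therefore $\mathrm{MSEP}\le CT^6(T^{-2N-2}+\sigma^2)$. Take $T=\sigma^{-1/(N+1)}$ with $N$ large. □

## 5. PLS IN THE PRESENCE OF SMALL NOISE

### 5.1. Calibration on a fixed window

Let $W$ be a compact interval of positive length, however short. By the *standard design on $W$* we mean its $p=\lceil L\rceil$ Chebyshev nodes. With $g$ as in Lemma 1, put

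$$F(t)=\mathbb E\{g\,f(\mathbf c\cdot\mathbf v(t))\}. \tag{9}$$

Then $|F|\le\sigma$ at the nodes, and we wish to deduce that $\mathbb E\{gy\}$ is small. We use a standard propagation estimate.

**Lemma 2**

Let $\mathcal D\supset W$ be a fixed domain in the Riemann sphere. Suppose that $F$ is holomorphic on $\mathcal D$, that $|F|\le C$ there, and that $|F|\le\sigma$ on the standard design.

(i) On each compact subset of $\mathcal D$, $|F|\le Ce^{-\theta L}$.

(ii) If $\mathcal D$ contains a truncated open sector with vertex $z$, then $|F(t)|\le C\exp(-\theta L|t-z|^\kappa)$ on its bisector near $z$.

(iii) If $\mathcal D$ contains $\{|t|>R,\ |\arg t|<\eta\}$, then $|F(t)|\le C\exp(-\theta Lt^{-\kappa})$ for real $t\ge2R$.

*Proof*

Chebyshev interpolation has Lebesgue constant $O(\log p)$, and its error on $F$ decays geometrically in $p$ [14]. This gives (i) on $W$. The two-constants theorem [16] extends it to compact subsets of $\mathcal D$, with a smaller $\theta$.

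In the variable $\log(t-z)$ a truncated sector becomes a half-strip. Apply the three-circles theorem along a chain of equal discs on its midline, starting from (i). Each step multiplies the exponent $\theta L$ by a fixed positive factor, and $O(1+|\log|t-z||)$ steps reach $t$. This proves (ii). The variable $\log t$ gives (iii) in the same way. □

### 5.2. Gaussian spectra

Now let each spectrum be a finite positive combination of bands $e_{a,b}(t)=\exp(-at^2+bt)$ with $a>0$. Distinct bands are linearly independent, and multiplying bands adds their exponents $(a,b)$.

Let $B$ be the finite set of exponents occurring in the spectra. Let $B^*$ be the set of sums of two or more elements of $B$, with repetition allowed. A band is *resonant* if its exponent lies in $B^*$. Let $v_j^\flat$ be $v_j$ with its resonant bands deleted. Our non-resonance condition is

$$v_0^\flat\notin\mathrm{Span}\{v_1^\flat,\dots,v_k^\flat\}. \tag{10}$$

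It holds, for instance, if the analyte has one non-resonant band that no interferent shares.

**Theorem 3**

Suppose that the spectra are Gaussian and satisfy (10). Then $y$ is not masked at any degree on any interval. Moreover, the following hold for every response $f$.

(a) For every $\delta>0$, a fixed number of wavelengths, placed according to $\sigma$, gives $\mathrm{MSEP}\le C\sigma^{2-\delta}$. This bound is achieved by wavelengths and a regression vector that depend neither on $f$ nor on the distribution of $\mathbf c$.

(b) For the standard design on any window, $\mathrm{MSEP}\le C\exp(-L^\beta)$ for some $\beta>0$.

*Proof*

By (10), there is a linear functional $\lambda$ on the span of all Gaussian bands that vanishes on bands with exponents outside $B\setminus B^*$, and satisfies $\lambda(v_0)=1$ and $\lambda(v_j)=0$ for $j\geq1$. Then $\lambda(\mathbf v^\alpha)=0$ whenever $|\alpha|\ge2$. An identity (4) on an interval would extend to $\mathbb R$, and applying $\lambda$ would give $1=0$. So $y$ is not masked.

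We next approximate $\lambda$ by measurements. Let $a_*$ be the largest $a$ in $B$, and fix $N>a_*$. The set $B_N$ of exponents in $B\cup B^*$ with $a\le N$ is finite, say of size $n$. Consider the square matrix

$$M_{(a,b),i}=\frac{e_{a,b}(T+i)}{e_{a,b}(T)}=\exp(-ai^2+bi-2aTi),\qquad (a,b)\in B_N,\quad 0\le i<n.$$

Group the rows by their value of $a$, and take the Laplace expansion of $\det M$ along these groups. Each term is a constant times an exponential in $T$. By the rearrangement inequality, exactly one assignment of columns decays most slowly: the one that gives larger $i$ to smaller $a$. In that assignment each group receives consecutive columns. Its minor is thus a non-zero multiple of a Vandermonde determinant in the distinct numbers $e^b$.

Hence $|\det M|\ge e^{-CT}$ for large $T$. The entries of $M$ are bounded, so $\|M^{-1}\|\le e^{CT}$. We can therefore solve

$$\sum_ir_i\,e_{a,b}(T+i)=\lambda(e_{a,b})\quad\text{for all }(a,b)\in B_N,\qquad \|\mathbf r\|\le\exp(a_*T^2+CT). \tag{11}$$

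Expand $f$ to a sufficiently high finite order. As $t\to+\infty$, the function $f(\mathbf c\cdot\mathbf v(t))$ equals a combination of the bands in $B_N$ plus $O(e^{-Nt^2})$, uniformly on $\Omega$. The value of $\lambda$ on that combination is $y$. Thus

$$\Big|\sum_ir_if(\mathbf c\cdot\mathbf v(T+i))-y\Big|\le\exp\big((a_*-N)T^2+CT\big). \tag{12}$$

(a) By (1), (11) and (12),

$$\mathrm{MSEP}\le\exp(2a_*T^2+CT)\,(e^{-2NT^2}+\sigma^2).$$

With $T^2=L/N$ the right side is $\sigma^{2-2a_*/N-o(1)}$. Take $N>2a_*/\delta$. The construction of $\mathbf r$ involved only the spectra, $N$ and $T$.

(b) For large $R$, the spectra are uniformly small on $\{|t|>R,\ |\arg t|<\pi/8\}$. So the function $F$ of (9) is holomorphic and bounded on the union of this sector and a thin neighborhood of a real interval joining it to $W$.

Take $N=a_*+1$. Multiply the difference in (12) by $g$, take expectations, and apply Lemma 2(iii) to the values $F(T+i)$. This gives

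$$\sqrt{\mathrm{MSEP}}=\mathbb E\{gy\}\le\exp(a_*T^2+CT-\theta LT^{-\kappa})+\exp(-T^2+CT).$$

The choice $T=L^{1/(\kappa+3)}$ makes $LT^{-\kappa}=T^3$, and proves (b) with $\beta=2/(\kappa+3)$. □

The exponent 2 in (a) cannot be exceeded with a fixed number of wavelengths. An error below $\mathrm{Var}(y)/2$ requires $\|\mathbf r\|$ to be bounded away from zero, and then (1) is at least a constant times $\sigma^2$.

### 5.3. Lorentzian spectra with stray light

One might suspect that masking always produces a floor, and that the logarithm in Theorem 1(b) is a weakness of the proof. Stray light shows that this is not so.

**Theorem 4**

Let the spectra be Lorentzian and linearly independent, and let $f$ be given by (3). Suppose that $c_*$ is below a positive threshold depending on the spectra and on $s$. Then, for the standard design on any window,

$$\mathrm{MSEP}\le C\,[\log(1/\sigma)]^{-\beta}\quad\text{for some }\beta>0.$$

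*Proof*

The singularities of $f$ lie in different directions from the origin. We use Cauchy integrals to separate their contributions to $F$, and then combine these contributions to cancel the nonlinear terms.

*Step 1: the singularities of $f$.* By linear independence, we can fix $J$ such that $\mathbf b\in\mathbb R^K$ is determined by the coefficients of $t^{-2},\dots,t^{-2J-1}$ in the expansion of $\mathbf b\cdot\mathbf v(t)$ at infinity.

The zeros of $e^{-A}+s$ are the simple zeros

$$A_m=\log(1/s)+(2m-1)\pi i,\qquad m\in\mathbb Z.$$

The function $f$ extends holomorphically to the plane cut along the rays $\{\tau A_m:\tau\ge1\}$. Put $\phi_m=\arg A_m$. Choose $\eta>0$ so that, for $1\le m\le J$, the closed sector $S_m=\{|\arg A-\phi_m|\le3\eta\}$ lies in the open first quadrant apart from its vertex and contains no other zero. Then choose $0<\epsilon<\frac12|A_1|\sin\eta$ so that the $\epsilon$-neighborhood $U_m$ of $S_m$ meets no other cut.

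The function

$$R_m(A)=f(A)+(1+s)\log(1-A/A_m)$$

extends holomorphically to the convex set $U_m$, since $(e^{-A}+s)/(1-A/A_m)$ has no zeros or poles there. Because $e^{-A}\to0$ at infinity in $U_m$, the function $f$ is bounded on the cut set $U_m$ away from $A_m$. Also $R_m(A)=O(\log(2+|A|))$.

*Step 2: the poles of the spectra.* Choose $\rho>0$ so that the discs $|t-z|\le3\rho$ about the poles $z\in Z$ are disjoint and miss the real axis. On such a disc put $\zeta=1/(\pm i(t-z))$, using the sign of $\operatorname{Im}z$. Partial fractions give

$$\mathbf c\cdot\mathbf v(t)=a_z(\mathbf c)\,\zeta+O(c_*),\qquad a_z(\mathbf c)\ge0. \tag{13}$$

Outside the discs of radius $\rho$ we have $\mathbf c\cdot\mathbf v(t)=O(c_*)$. Take $c_*$ so small that both $O(c_*)$ terms have modulus less than $\epsilon$.

Fix $1\le m\le J$, and write $\omega=|\arg\zeta-\phi_m|$ for the angle between $\zeta$ and the $m$th cut. Define

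$$G_m(t)=\mathbb E\{g\log(1-\mathbf c\cdot\mathbf v(t)/A_m)\},\qquad H_m(t)=\mathbb E\{g\,R_m(\mathbf c\cdot\mathbf v(t))\}.$$

A ray from the origin making an angle greater than $\eta$ with the $m$th cut stays at distance more than $2\epsilon$ from that cut. Together with (13), this gives three facts. All bounds in them are uniform over $\mathbb E\{g^2\}\le1$.

- $G_m$ is holomorphic outside the slices $\{|t-z|\le\rho,\ \omega\le\eta\}$, vertices included. It vanishes at infinity and grows at most logarithmically at each $z$.
- $H_m$ is holomorphic on each sector $\{0<|t-z|<3\rho,\ \omega<3\eta\}$, and grows at most logarithmically at $z$.
- $F$ is holomorphic and bounded on the domain $\mathcal D$ formed by the exterior of the discs of radius $\rho$ together with the wedges $\{0<|t-z|<3\rho,\ \eta<\omega<3\eta\}$.

*Step 3: separation.* Let $\Gamma_z$ be the positively oriented boundary of $\{|t-z|\le2\rho,\ \omega\le2\eta\}$. Apart from its vertex it lies in $\mathcal D$, and on it $(1+s)G_m=H_m-F$.

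Let $t$ lie on a fixed large circle about the origin. Cauchy's formula represents $G_m(t)$ by integrals over the contours $\Gamma_z$, and the corresponding integrals of $H_m$ vanish. Passing through the vertices is harmless, since the growth there is logarithmic. Hence

$$(1+s)\,G_m(t)=-\sum_{z\in Z}\frac1{2\pi i}\oint_{\Gamma_z}\frac{F(\tau)}{t-\tau}\,d\tau .$$

The arc of $\Gamma_z$ is a compact subset of $\mathcal D$, and its two straight sides bisect the wedges. Lemma 2(i) and (ii) therefore give

$$|G_m(t)|\le Ce^{-\theta L}+C\int_0^{2\rho}\exp(-\theta Lu^\kappa)\,du\le CL^{-1/\kappa}.$$

So each fixed Laurent coefficient of $G_m$ at infinity is $O(L^{-1/\kappa})$.

*Step 4: cancellation.* Near infinity,

$$G_m(t)=-\sum_{n\ge1}\frac{\mathbb E\{g\,(\mathbf c\cdot\mathbf v(t))^n\}}{nA_m^n},$$

and the $n$th term is $O(t^{-2n})$. Solve a Vandermonde system for constants $w_m$ such that $\sum_{m=1}^Jw_mA_m^{-n}$ equals $1$ for $n=1$ and $0$ for $2\le n\le J$. Then

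$$-\sum_{m=1}^Jw_mG_m(t)=\mathbb E\{g\mathbf c\}\cdot\mathbf v(t)+O(t^{-2J-2}).$$

By Step 3 and the choice of $J$, we obtain $\|\mathbb E\{g\mathbf c\}\|\le CL^{-1/\kappa}$. The first coordinate of this vector is $\sqrt{\mathrm{MSEP}}$. □

## 6. EXAMPLES

### 6.1. The exact floor for three Lorentzian bands

Take the spectra (5), the response $f(A)=A-\varepsilon A^2$ with $\varepsilon\neq0$, and $\mathbf c$ uniform on $[0,1]^3$. The functional (7) associated with (6) is evaluation at zero of

$$\partial_0-\tfrac12(\partial_1+\partial_2)-\frac1{4\varepsilon}\big[16\,\partial_1\partial_2-5\,\partial_0(\partial_1+\partial_2)\big].$$

The nine monomials of degrees one and two span a space of dimension eight. To see this, note that the three squares are separated by their double poles. The remaining six span the functions $Q\,v_0v_1v_2$ with $Q$ a polynomial in $t$ of degree at most four.

Thus (6) is the only relation among them. With eight suitable wavelengths, the noise-free linear predictors are exactly the quadratic polynomials in $\ker\Lambda$. The smallest error is therefore $1/\|\Lambda\|^2$, with the norm taken on quadratic polynomials in $L^2([0,1]^3)$.

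In the orthonormal Legendre basis, the linear and pure quadratic elements contribute $18+270$ to $\|\Lambda\|^2$. The mixed elements contribute $(6-48/\varepsilon)^2+2(15/\varepsilon-3)^2$. Hence, for $\sigma=0$,

$$\min_{\text{wavelengths}}\mathrm{MSEP}=\frac{\varepsilon^2}{2754-756\,\varepsilon+342\,\varepsilon^2}.$$

The constant is small, but the root mean squared error remains of first order in $\varepsilon$, however many latent variables are used.

With the same spectra and stray light, Theorems 1 and 4 both apply for small $c_*$. On the standard design they give

$$C^{-1}L^{-14}\le\mathrm{MSEP}\le CL^{-\beta}.$$

### 6.2. Gaussian bands and the ratio $\sqrt2$

A band of width $w$ has $a=1/w^2$. If the ratio of the largest width to the smallest is less than $\sqrt2$, no band is resonant. Condition (10) is then just the condition that the ordinary NAS be non-zero, so Theorem 3 needs nothing beyond what Beer's law already requires.

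The ratio cannot be improved. An analyte band with the same center and height as an interferent of unit height, but narrower by $\sqrt2$, satisfies $v_0=v_1^2$ and is masked.

A widest band is never resonant. In the example of Section 6.1 of Reference [1], the analyte has an unshared band of the largest width, so Theorem 3 applies to those spectra.

### 6.3. A flat absorbing background

Suppose that one interferent has $v_1\equiv1$. Then $v_0=v_0v_1$, so the analyte is masked at degree two whatever its spectrum. Under Beer's law such a background costs at most one latent variable. Once $f_2\neq0$, it brings in the lower bounds of Theorem 1.

## 7. SUMMARY

Whether PLS can compensate for a nonlinear response depends on polynomial identities among the pure spectra, and the two classical band shapes behave in opposite ways. The table gives the MSEP under the assumptions of Section 3. The Lorentzian spectra are taken to be linearly independent and to satisfy Theorem 2(a), with masking degree $D$.

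| Response | Gaussian spectra satisfying (10) | Lorentzian spectra |
|---|---|---|
| Beer's law | $O(\sigma^2)$ | $O(\sigma^2)$ |
| Polynomial with $f_1,\dots,f_D\ne0$ | $O(\sigma^2)$ | positive floor |
| Transmittance | $O(\sigma^{2-\delta})$ | positive floor |
| Stray light with $f_1,\dots,f_D\ne0$ and small $c_*$ | $O(\sigma^{2-\delta})$ | between two negative powers of $\log(1/\sigma)$ |

The entries $O(\sigma^{2-\delta})$ use wavelengths in the far wings. On a fixed window we have proved the weaker bound $C\exp(-L^\beta)$, which still decays faster than every power of $1/L$. The last Lorentzian entry refers to the standard design.

The lower bounds hold for every training set, while the upper bounds concern an infinite one. We have not determined the best exponents $\beta$, or whether the restriction on $c_*$ in Theorem 4 is needed. Voigt profiles, which lie between the two shapes treated here, remain open.

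## REFERENCES

1. Nadler B, Coifman RR. Partial least squares, Beer's law and the net analyte signal: statistical modeling and analysis. *J. Chemometrics* 2005; **19**: 45–54.
2. Lorber A. Error propagation and figures of merit for quantification by solving matrix equations. *Anal. Chem.* 1986; **58**: 1167–1172.
3. Nadler B, Coifman RR. The prediction error in CLS and PLS: the importance of feature selection prior to multivariate calibration. *J. Chemometrics* 2005; **19**: 107–118.
4. Cook RD, Forzani L. Partial least squares prediction in high-dimensional regression. *Ann. Statist.* 2019; **47**: 884–908.
5. Martens H, Næs T. *Multivariate Calibration*. Wiley: Chichester, 1989.
6. DiFoggio R. Guidelines for applying chemometrics to spectra: feasibility and error propagation. *Appl. Spectrosc.* 2000; **54**: 94A–113A.
7. Gemperline PJ, Long JR, Gregoriou VG. Nonlinear multivariate calibration using principal components regression and artificial neural networks. *Anal. Chem.* 1991; **63**: 2313–2323.
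8. Booksh KS, Kowalski BR. Calibration method choice by comparison of model basis functions to the theoretical instrumental response function. *Anal. Chim. Acta* 1997; **348**: 1–9.
9. Dobigeon N, Tourneret J-Y, Richard C, Bermudez JCM, McLaughlin S, Hero AO. Nonlinear unmixing of hyperspectral images: models and algorithms. arXiv:1304.1875, 2013.
10. Kervazo C, Gillis N, Dobigeon N. Provably robust blind source separation of linear-quadratic near-separable mixtures. arXiv:2011.11966, 2020.
11. Yang B, Fu X, Sidiropoulos ND, Huang K. Learning nonlinear mixtures: identifiability and algorithm. arXiv:1901.01568, 2019.
12. Lin VYa, Pinkus A. Fundamentality of ridge functions. *J. Approx. Theory* 1993; **75**: 295–311.
13. Helland IS. Partial least squares regression and statistical models. *Scand. J. Statist.* 1990; **17**: 97–114.
14. Trefethen LN. *Approximation Theory and Approximation Practice*. SIAM: Philadelphia, 2013.
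15. Atiyah MF, Macdonald IG. *Introduction to Commutative Algebra*. Addison-Wesley: Reading, MA, 1969.
16. Ransford T. *Potential Theory in the Complex Plane*. Cambridge University Press: Cambridge, 1995.
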